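# On the Value of Shared Batches in Hessian-Free Bilevel Algorithms: Optimal Rates for Nonsmooth Convex Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

The bilevel method PZOBO-S of Sow, Ji and Liang estimates the response Jacobian from differences of SGD paths driven by the same batches. Its analysis goes through the derivative of the path and therefore needs smooth sample losses. We ask what sharing the batches is worth when only the *expected* inner loss is smooth, and the samples are convex with kinks, as in quantile regression. The derivative of the path can then vanish although the true Jacobian does not. Under bounded noise, we prove that the difference of paths is nevertheless minimax optimal up to logarithms. With $p$ outer variables and any inner dimension, it estimates the hypergradient to accuracy $\epsilon\le p^{-1/2}$ from $\tilde O(\sqrt p\,\epsilon^{-3})$ samples. Existing guarantees without sample smoothness are of order $\epsilon^{-4}$. A variant with orthogonal directions uses $\tilde O(p^{3/2}\epsilon^{-3})$ inner subgradients. We prove matching lower bounds for both counts. We also show that the exponent returns to $4$ if any one of sharing, sample convexity or bounded noise is removed.

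## 1 Introduction

We study the stochastic bilevel problem
$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}g(x,y),
$$
where $f=\mathbb EF(\cdot\,;\xi)$ and $g=\mathbb EG(\cdot\,;\zeta)$. The difficult part of the hypergradient $\nabla\Phi$ is the response Jacobian $\mathcal J_*=\partial y^*/\partial x$. Sow, Ji and Liang [1] estimate it by running SGD on the inner problem at $x$ and at nearby points, and subtracting the outputs. All runs of their method, PZOBO-S, see the same batches. When every $G(\cdot\,;\zeta)$ is smooth with Lipschitz second derivatives, this makes the SGD output a smooth function of $x$, and their analysis rests on that fact.

Many inner problems have a smooth expected loss but nonsmooth samples. Absolute and pinball losses with continuously distributed responses are examples. The SGD output is then a discontinuous function of $x$, and the argument of [1] is unavailable. The algorithm can still be run, which raises a question.

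*Does sharing the batches still help when the SGD path has no useful derivative, and by how much?*

We determine the answer up to logarithms.

- **Upper bounds.** If the samples are convex in $y$ and the noise is bounded, the unmodified estimator of [1], with sufficiently many directions, has root mean square error $\epsilon$ from $\tilde O(\sqrt p\,\epsilon^{-3})$ samples. An orthogonal variant achieves this with $\tilde O((\sqrt p/\epsilon)^3)$ evaluations of $\nabla_yG$. Neither bound depends on $d$. The same costs give an $\epsilon$-stationary point when $\Phi$ satisfies the Polyak–Łojasiewicz (PL) inequality. For general nonconvex $\Phi$, $\tilde O(\min\{\sqrt p\,\epsilon^{-5},p^{3/2}\epsilon^{-3}\})$ samples suffice.

- **Lower bounds.** Every method needs $\Omega(\sqrt p\,\epsilon^{-3})$ samples, even if it sees each sample function in full. Every method based on $\nabla_yG$ needs $\Omega((\sqrt p/\epsilon)^3)$ evaluations, however it reuses samples. Without reuse, the optimal number is $\tilde\Theta((\sqrt p/\epsilon)^4)$.

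The gain comes from convexity. The kinks of convex samples cannot cancel in expectation, so a smooth mean forces them to be rare or small near any given point. Two nearby paths therefore see almost the same noise in every fixed direction.

### 1.1 Related Work

**Bilevel optimization with smooth samples.** Stochastic implicit differentiation [2, 3] uses sample Hessians, and estimates a hypergradient from $O(\epsilon^{-2})$ samples [3]. Hessian-free methods that benefit from evaluating one sample at several points assume that sample gradients are Lipschitz, at least in mean square [1, 4, 5]. Nonsmooth implicit differentiation [6] treats Lipschitz update maps. A subgradient step on a kinked loss satisfies none of these conditions.

**Bilevel optimization without sample smoothness.** Fully first-order methods [7, 8] need only a smooth $g$ and gradient noise of bounded variance. The best of them spend $\tilde O(\epsilon^{-4})$ samples per hypergradient and $\tilde O(\epsilon^{-6})$ per stationary point. The exponent $6$ is optimal for fresh samples in high dimension [9, 10]. To our knowledge these are the best previous guarantees for our class, and they also require $\nabla_xG$. Our sample bounds improve both whenever $p\ll\epsilon^{-2}$. Recent partial zeroth-order methods [11, 12] address a different difficulty, namely a response that can be queried but is itself nonsmooth.

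**Common random numbers.** Sharing randomness in finite differences is classical [13, 14]. In one dimension, an increment whose variance is proportional to the step gives the familiar $n^{-1/3}$ rate, which is our exponent of $\epsilon$. Related moment conditions appear in the study of numerical derivatives of nonsmooth statistical criteria [15]. There, such a condition is assumed or checked for a particular model. We derive it from convexity, propagate it along SGD, and find the optimal dependence on dimension.

**Techniques.** Comparing subgradients with difference quotients is standard in convex M-estimation [16]. The use of concentration for symmetric differences follows Shamir [17], and orthogonal antithetic directions appear in [18]. Our query lower bound adapts the Fisher information method of Barnes, Han and Özgür [19]. The bound without reuse is an analogue of known bounds for noisy zeroth-order optimization [20].

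## 2 Algorithms

### 2.1 Hypergradients

The hypergradient is
$$
\nabla\Phi(x)=\nabla_xf+\mathcal J_*(x)^\top\nabla_yf,\qquad \mathcal J_*(x)=-[\nabla_y^2g]^{-1}\nabla_x\nabla_yg, \tag{1}
$$
with all derivatives evaluated at $(x,y^*(x))$. Let $\nabla_yG$ denote any measurable choice of subgradient in $y$. Draw independent batches $\mathcal S_0,\dots,\mathcal S_{N-1}$, each of $S$ i.i.d. samples. For every $x'$, define
$$
Y^0(x')=y_0,\qquad Y^{t+1}(x')=Y^t(x')-\frac\alpha S\sum_{\zeta\in\mathcal S_t}\nabla_yG(x',Y^t(x');\zeta).
$$

Differentiating this path can fail completely. Take $G=\frac12y^2+|y-x-\zeta|$ with $\zeta\sim\mathcal N(0,1)$. Then $g$ is smooth and $\mathcal J_*(0)=1/(1+\sqrt{\pi/2})$. Almost surely no iterate lands on a kink, so $Y^N$ is constant near $x=0$. Hence $\partial Y^N/\partial x=0$ for all $N,S,\alpha$. The sample mixed derivatives also vanish almost surely, so implicit differentiation with sample Hessians returns a zero Jacobian too.

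### 2.2 Path-Difference Estimators

Fix a radius $\mu>0$. The **Gaussian estimator** is that of [1]:
$$
\hat{\mathcal J}=\frac1Q\sum_{j=1}^Q\frac{Y^N(x+\mu u_j)-Y^N(x)}{\mu}\,u_j^\top,\qquad u_j\ \text{i.i.d. }\mathcal N(0,I_p).
$$
For the **orthogonal estimator**, let $u_1/\sqrt p,\dots,u_p/\sqrt p$ be the columns of a uniformly random orthogonal matrix, and set
$$
\hat{\mathcal J}=\frac1p\sum_{j=1}^p\frac{Y^N(x+\mu u_j)-Y^N(x-\mu u_j)}{2\mu}\,u_j^\top .
$$
In both cases, draw an independent outer batch $\mathcal D_F$ of size $D_f$ and return
$$
\widehat\nabla\Phi(x)=\nabla_xF(x,Y^N(x);\mathcal D_F)+\hat{\mathcal J}^\top\nabla_yF(x,Y^N(x);\mathcal D_F).
$$
Both estimators use $SN$ inner *samples*. They use $(Q+1)SN$ and $(2p+1)SN$ *evaluations* of $\nabla_yG$, respectively. The outer samples will be of lower order throughout.

## 3 Main Theoretical Results

### 3.1 Technical Assumptions

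Write $w=(x,y)$. Matrix norms are operator norms.

**Assumption 1.** The function $g$ is twice continuously differentiable and $\mu_g$-strongly convex in $y$. Its gradient is $L$-Lipschitz, and $\nabla_y^2g$ and $\nabla_x\nabla_yg$ are $\rho$-Lipschitz. Moreover, $\|y^*(x)-y_0\|\le D$ for all $x$.

**Assumption 2.** The gradient $\nabla f$ is $L$-Lipschitz and $\|\nabla_yf\|\le M$. The estimate $\nabla F$ is unbiased, with variance at most $M^2$.

**Assumption 3.** For every $\zeta$, (i) $G(x,\cdot\,;\zeta)$ is convex for each $x$, and (ii) $G(\cdot\,;\zeta)-g$ is $\sigma$-Lipschitz in $w$.

Conditions at least as strong as Assumptions 1, 2 and 3(i) are used in [1]. We drop all differentiability of the inner samples. In exchange, 3(ii) strengthens bounded variance to bounded noise. Theorem 3(d) shows that bounded variance would not suffice.

For example, Assumptions 1 and 3 hold for the regularized quantile regression loss
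$$
G=\tfrac{\mu_g}2\|y\|^2+\mathrm{pinball}\big(\langle X,y\rangle+\psi(x;X)-X'\big)
$$
if $X$ is bounded, $\psi$ has bounded continuous first and second derivatives in $x$, and the conditional density of the integrable response $X'$ is uniformly bounded and Lipschitz.

Below, $C$ and $O(\cdot)$ hide dependence on $\mu_g,L,\rho,D,M,\sigma$ only, and $\tilde O(\cdot)$ also hides logarithms. By (1), the maps $y^*$ and $\mathcal J_*$ are $C$-Lipschitz, and $\nabla\Phi$ is $L_\Phi$-Lipschitz for a constant $L_\Phi$ of the same kind (see [2, Lemma 2.2]).

### 3.2 Convergence Analysis

Let $Z(w;\zeta)=\nabla_yG(w;\zeta)-\nabla_yg(w)$ be the inner noise, and define
$$
\omega(r)=\int_0^{2\sigma}2t\min\Big\{1,\frac{16\sigma Lr}{t^2}\Big\}dt\ \le\ 16\sigma Lr\log\Big(e+\frac{\sigma}{Lr}\Big).
$$
This function is concave and nondecreasing. The first proposition replaces sample smoothness in our analysis.

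**Proposition 1.** *Suppose that Assumptions 1 and 3 hold. Let $(W,W')$ be a pair of random points independent of $\zeta$. Suppose that $r>0$ and $\mathbb P(|\psi(W)-\psi(W')|>r)\le\delta$ for every $1$-Lipschitz function $\psi$. Then, for every unit vector $z\in\mathbb R^d$,*
$$
\mathbb E\langle z,Z(W;\zeta)-Z(W';\zeta)\rangle^2\le\omega(r)+4\sigma^2\delta .
$$

For deterministic points, one can take $r$ to be their distance and $\delta=0$. Random points allow more. Two perturbations $x+\mu u$ and $x+\mu u'$ are about $\mu\sqrt p$ apart, but any fixed $1$-Lipschitz function separates them by only about $\mu$. This is the source of the optimal dependence on $p$.

From now on, put $\eta=\alpha/S$, $\lambda=1-\alpha\mu_g$ and $\ell=\log(e/\mu)$. We require
$$
\alpha\le 1/L,\qquad \mu\le1/p,\qquad \eta\le\mu^2,\qquad N\text{ even with }\lambda^{N/2}\le\eta. \tag{2}
$$
Fix $x$, and let
$$
R(u)=Y^N(x+\mu u)-y^*(x)-\mu\mathcal J_*(x)u
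$$
be the deviation of the SGD output from the linearized response.

**Proposition 2.** *Suppose that Assumptions 1 and 3 and condition (2) hold. Let $u,u'$ be i.i.d. and independent of the batches, with law either $\mathcal N(0,I_p)$ or uniform on the sphere of radius $\sqrt p$. Then, for every unit vector $v$,*
$$
\mathbb E\langle v,R(u)-R(u')\rangle^2\le C\big(\mu^4p+\eta\mu\ell^{3/2}\big).
$$

With independent batches the last term would be of order $\eta$, so sharing gains a factor of almost $\mu$. The proof does not need the sample updates to contract, which they generally fail to do [21].

**Theorem 1 (Estimation error).** *Under Assumptions 1–3 and condition (2), the orthogonal estimator satisfies*
$$
\mathbb E\|\widehat\nabla\Phi(x)-\nabla\Phi(x)\|^2\le C\Big(\mu^2p+\frac{\alpha\,\ell^{3/2}}{S\mu}+\frac1{D_f}\Big).
$$
*The Gaussian estimator satisfies the same bound with the additional term $Cp/Q$.*

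*Consequently, for $\epsilon\le p^{-1/2}$, both reach mean square error $\epsilon^2$ with $O(\sqrt p\,\epsilon^{-3}\log^{5/2}(e/\epsilon))$ samples. The orthogonal estimator does so with $O(p^{3/2}\epsilon^{-3}\log^{5/2}(e/\epsilon))$ evaluations.*

We next use the orthogonal estimator in the outer update $x_{k+1}=x_k-\widehat\nabla\Phi(x_k)/L_\Phi$.

**Theorem 2 (Optimization).** *Suppose that Assumptions 1–3 hold, $\Phi(x_0)-\inf\Phi=O(1)$, and $\epsilon\le p^{-1/2}$. A point with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$ can be found at each of the following costs:*

*(a) $\tilde O(\sqrt p\,\epsilon^{-5})$ samples and $\tilde O(p^{3/2}\epsilon^{-5})$ evaluations;*

*(b) $\tilde O(\sqrt p\,\epsilon^{-3})$ samples and $\tilde O(p^{3/2}\epsilon^{-3})$ evaluations, if $\|\nabla\Phi\|^2\ge2\mu_\Phi(\Phi-\inf\Phi)$ for a fixed $\mu_\Phi>0$;*

*(c) $\tilde O(p^{3/2}\epsilon^{-3})$ samples, without the PL condition, if batches are also shared across outer iterations.*

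### 3.3 Lower Bounds

We allow arbitrary adaptive randomized algorithms that know $f$ and have a fixed budget. Call an algorithm *$\epsilon$-accurate* on a class if it performs one of the following tasks on every instance of the class:

- it returns $\hat g$ with $\mathbb E\|\hat g-\nabla\Phi(0)\|^2\le\epsilon^2$;
- it returns $\hat x$ with $\mathbb E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$.

**Theorem 3 (Optimality).** *There are numerical values of $\mu_g,L,\rho,D,M,\sigma$ and $c>0$ for which the following holds whenever $p\ge1$ and $\epsilon\le c/\sqrt p$. Consider the instances of Assumptions 1–3 with $d=1$, with $\Phi$ $1$-strongly convex, and with $\Phi(0)-\inf\Phi\le1$. An $\epsilon$-accurate algorithm needs:*

*(a) at least $c\sqrt p\,\epsilon^{-3}$ samples, even if it is given each function $G(\cdot\,;\zeta_j)$ in full;*

*(b) at least $c\,p^{3/2}\epsilon^{-3}$ evaluations, if it accesses the inner problem through $\nabla_yG(w;\zeta_j)$ and chooses $w$ and $j$ freely;*

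*(c) at least $c\,p^2\epsilon^{-4}$ such evaluations, if each sample may be evaluated only once.*

*(d) Suppose that Assumption 3(i) is dropped, or that 3(ii) is weakened to $\mathbb E\,\mathrm{Lip}(G-g)^2\le\sigma^2$. Then $c\,\epsilon^{-4}$ samples are needed in the model of (a), already for $p=1$.*

Thus the orthogonal estimator and Theorem 2(b) are optimal in samples and evaluations simultaneously, up to logarithms. Theorem 2(c) has the optimal exponent of $\epsilon$. Part (c) of Theorem 3 is also tight, by the remark in Appendix B.2.

For $p\gtrsim\epsilon^{-2}$, adding unused coordinates to the instances in (a) gives a bound of $\Omega(\epsilon^{-4})$. So $\epsilon\lesssim p^{-1/2}$ is the whole range in which the $\epsilon^{-4}$ sample cost of a hypergradient can be improved.

## 4 Conclusion

For convex samples with bounded noise, differences of SGD paths with shared batches are nearly optimal hypergradient estimators. This remains true when the derivative of the path is inconsistent. Sharing lowers the number of inner subgradients from $(\sqrt p/\epsilon)^4$ to $(\sqrt p/\epsilon)^3$.

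We have not determined the logarithmic factors or the dependence on the condition number. For nonconvex $\Phi$, we do not claim that the evaluation count in Theorem 2(a) or the power of $p$ in Theorem 2(c) is optimal.

# Supplementary Material

## A Supporting Technical Lemmas

Write $\|X\|_k=(\mathbb E\|X\|^k)^{1/k}$. We first record that
$$
\|Z(w;\zeta)\|\le\sigma,\qquad \mathbb EZ(w;\zeta)=0.
$$
For a unit vector $z$, the quantity $\langle z,\nabla_yG\rangle$ is at most the directional derivative of $G$ along $z$. By Assumption 3(ii), this is at most $\langle z,\nabla_yg\rangle+\sigma$, which gives the first claim. Averaging the subgradient inequality shows that $\mathbb E\nabla_yG$ is a subgradient of the differentiable function $g(x,\cdot)$, which gives the second.

**Lemma 1** ([22, Theorems 5.1.4 and 5.2.2]). *Let $u,u'$ be as in Proposition 2, and let $\psi$ be $1$-Lipschitz on their support. Then $\mathbb P(|\psi(u)-\psi(u')|>t)\le4e^{-c_0t^2}$ for a numerical $c_0>0$. In particular, $\operatorname{Var}\psi(u)\le C$.*

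**Lemma 2** (van Trees inequality [23]). *Consider a statistical model indexed by $\theta\in[-\gamma,\gamma]^p$, with a positive, continuously differentiable likelihood and bounded Fisher information $I(\theta)$. Every estimator satisfies*
$$
\sup_\theta\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\frac{p^2}{\sup_\theta\operatorname{tr}I(\theta)+\pi^2p/\gamma^2}.
$$

This is the form obtained from the product prior $\prod_i\gamma^{-1}\cos^2(\pi\theta_i/2\gamma)$.

**Lemma 3.** *Under (2), $\|Y^t(x')-y^*(x')\|_4\le C\sqrt\eta$ for every fixed $x'$ and every $N/2\le t\le N$.*

*Proof.* Suppose that $\mathbb E[V\mid X]=0$, and put $a=\|X\|_4$ and $b=\|V\|_4$. Expanding the fourth power and applying Hölder's inequality gives
$$
\mathbb E\|X+V\|^4\le a^4+6a^2b^2+4ab^3+b^4\le(a^2+4b^2)^2.
$$
Thus $\|X+V\|_4^2\le a^2+4b^2$. Applied repeatedly, this shows that a batch average $\bar Z$ of the noise satisfies $\|\bar Z\|_4^2\le4\sigma^2/S$.

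The map $y\mapsto y-\alpha\nabla_yg(x',y)$ is $\lambda$-Lipschitz and fixes $y^*(x')$. Hence $e_t=Y^t(x')-y^*(x')$ obeys
$$
\|e_{t+1}\|_4^2\le\lambda^2\|e_t\|_4^2+16\alpha^2\sigma^2/S.
$$
It follows that $\|e_t\|_4^2\le\lambda^{2t}D^2+16\sigma^2\eta/\mu_g$. Finally, $\lambda^{2t}\le\eta^2\le\eta$ for $t\ge N/2$. ∎

### A.1 Proof of Proposition 1

Identify $z$ with $(0,z)$ and write $E=G(\cdot\,;\zeta)-g$. For $s>0$, define
$$
A(w)=\frac{E(w+sz)-E(w)}s,\qquad B(w)=\frac{G(w+sz;\zeta)-G(w;\zeta)}s-\langle z,\nabla_yG(w;\zeta)\rangle .
$$
Convexity gives $B(w)\ge0$. The mean $\mathbb E_\zeta B(w)$ is the same expression with $g$ in place of $G$, so it is at most $Ls/2$. Therefore
$$
\langle z,Z(w;\zeta)\rangle=A(w)-\big(B(w)-\mathbb E_\zeta B(w)\big),\qquad \mathbb E_\zeta\big|B(w)-\mathbb E_\zeta B(w)\big|\le Ls. \tag{3}
$$

Let $X=\langle z,Z(W;\zeta)-Z(W';\zeta)\rangle$. Given $t>0$, choose $s=4\sigma r/t$. For each $\zeta$, the function $A$ is Lipschitz with constant $2\sigma/s=t/(2r)$. Conditioning on $\zeta$ thus gives
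$$
\mathbb P\big(|A(W)-A(W')|>t/2\big)\le\delta .
$$
Conditioning instead on $(W,W')$ and using (3), we see that the rest of $X$ has mean absolute value at most $2Ls$. Markov's inequality yields
$$
\mathbb P(|X|>t)\le\delta+\frac{4Ls}{t}=\delta+\frac{16\sigma Lr}{t^2}.
$$
Since $|X|\le2\sigma$, we have $\mathbb EX^2=\int_0^{2\sigma}2t\,\mathbb P(|X|>t)\,dt\le\omega(r)+4\sigma^2\delta$. ∎

## B Proofs of the Upper Bounds

Define
$$
w(u)=(x+\mu u,\,y^*(x+\mu u)),\qquad W_t(u)=(x+\mu u,\,Y^t(x+\mu u)),
$$
and let $e_t(u)=Y^t(x+\mu u)-y^*(x+\mu u)$. The map $u\mapsto w(u)$ is $C\mu$-Lipschitz. We have $R=R_0+e_N$, where
$$
R_0(u)=y^*(x+\mu u)-y^*(x)-\mu\mathcal J_*(x)u
$$
satisfies $\|R_0(u)\|\le C\mu^2\|u\|^2$. By Lemma 3 and (2), for each fixed $u$,
$$
\|R(u)\|_4\le C\mu\,(1+\|u\|^2/p). \tag{4}
$$

### B.1 Proof of Proposition 2

**The Taylor remainder.** The gradient of $u\mapsto\langle v,R_0(u)\rangle$ is $\mu(\mathcal J_*(x+\mu u)-\mathcal J_*(x))^\top v$, whose norm is at most $C\mu^2\|u\|$. In the Gaussian case, apply the Poincaré inequality $\operatorname{Var}\psi\le\mathbb E\|\nabla\psi\|^2$. In the spherical case, apply Lemma 1 with Lipschitz constant $C\mu^2\sqrt p$. Both give
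$$
\mathbb E\langle v,R_0(u)-R_0(u')\rangle^2\le C\mu^4p. \tag{5}
$$

**Linearizing the paths.** We use the same matrix $H=\nabla_y^2g(w(0))$ for all $u$. Since $\nabla_yg(w(u))=0$,
$$
\nabla_yg(W_t(u))=He_t(u)+r_t(u),\qquad \|r_t(u)\|\le C\big(\mu\|u\|+\|e_t(u)\|\big)\|e_t(u)\|.
$$
For $t\ge N/2$, Lemma 3 applied conditionally on $u$ gives
$$
\|r_t(u)\|_2\le C(\mu\sqrt{p\eta}+\eta)\le C\mu^2\sqrt p.
$$
Let $\bar Z_t(u)=S^{-1}\sum_{\zeta\in\mathcal S_t}Z(W_t(u);\zeta)$. Unrolling the second half of the path gives
$$
e_N(u)=(I-\alpha H)^{N/2}e_{N/2}(u)-\alpha\sum_{t=N/2}^{N-1}(I-\alpha H)^{N-1-t}\big(r_t(u)+\bar Z_t(u)\big).
$$
We have $\|I-\alpha H\|\le\lambda$ and $\alpha\sum_k\lambda^k\le1/\mu_g$. So the initial term and the terms $r_t$ together have $L^2$ norm at most $C\mu^2\sqrt p$.

**The noise.** Up to sign, the remaining contribution to $\langle v,R(u)-R(u')\rangle$ is
$$
X=\alpha\sum_{t=N/2}^{N-1}\langle z_t,\bar Z_t(u)-\bar Z_t(u')\rangle,\qquad z_t=(I-\alpha H)^{N-1-t}v.
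$$
The vectors $z_t$ are deterministic. Given $u,u'$ and the earlier batches, the $S$ summands from batch $t$ are i.i.d. and centered. Therefore, with $\zeta$ a fresh sample,
$$
\mathbb EX^2=\frac{\alpha^2}S\sum_t\mathbb E\big\langle z_t,Z(W_t(u);\zeta)-Z(W_t(u');\zeta)\big\rangle^2 .
$$
Split each difference along the chain $W_t(u),\,w(u),\,w(u'),\,W_t(u')$.

For the first link, condition on its endpoints and apply Proposition 1 with $r=\|e_t(u)\|$ and $\delta=0$. The case $r=0$ is trivial. By concavity of $\omega$ and Lemma 3, the mean square is at most $\|z_t\|^2\omega(C\mu)$. The last link is identical.

For the middle link, Lemma 1 allows $r=C\mu\sqrt\ell$ and $\delta=4e^{-\ell}\le2\mu$ in Proposition 1.

Each link thus contributes at most $C\|z_t\|^2\mu\ell^{3/2}$. Since $\alpha^2\sum_t\|z_t\|^2\le\alpha/\mu_g$, we obtain $\mathbb EX^2\le C\eta\mu\ell^{3/2}$. Adding the three parts proves the proposition. ∎

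### B.2 Proof of Theorem 1

Write $\mathbb E_u$ and $\operatorname{Var}_u$ for averages over directions, with the batches fixed. For the orthogonal estimator, $p^{-1}\sum_ju_ju_j^\top=I$, and we set
$$
\Delta=\hat{\mathcal J}-\mathcal J_*=\frac1{2p\mu}\sum_j\big(R(u_j)-R(-u_j)\big)u_j^\top .
$$
Orthogonality gives, for every $z$,
$$
\|\Delta^\top z\|^2=\frac1{4p\mu^2}\sum_j\langle z,R(u_j)-R(-u_j)\rangle^2. \tag{6}
$$
Both $u_j$ and $-u_j$ are uniform on the sphere. So for fixed $z$, the average of (6) over directions is at most $\mu^{-2}\operatorname{Var}_u\langle z,R(u)\rangle$.

For the Gaussian estimator, we set
$$
\Delta=\mathbb E_u\hat{\mathcal J}-\mathcal J_*=\mu^{-1}\mathbb E_u[R(u)u^\top].
$$
The coordinates of $u$ are centered and orthonormal in $L^2$. Bessel's inequality therefore gives $\|\Delta^\top z\|^2\le\mu^{-2}\operatorname{Var}_u\langle z,R(u)\rangle$.

Let $(v_x,v)=\nabla f(w(0))$, so that $\|v\|\le M$. In both cases,
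$$
\mathbb E\|\Delta^\top v\|^2\le C\big(\mu^2p+\eta\ell^{3/2}/\mu\big),\qquad \mathbb E\|\Delta\|^4\le C. \tag{7}
$$
The first bound follows from Proposition 2. For the second, $\mu^2\|\Delta\|^2$ is at most the average of $\|R\|^2$ over the points $\pm u_j$, or over the Gaussian law. Now apply Jensen's inequality and (4).

Let $(\hat v_x,\hat v)=\nabla F(x,Y^N(x);\mathcal D_F)$. Conditionally on the inner batches and the directions, its mean square distance from $(v_x,v)$ is at most $M^2/D_f+L^2\|e_N(0)\|^2$. The conditional mean of $\|\hat v\|^2$ is at most $2M^2$. We have
$$
\hat v_x+(\mathcal J_*+\Delta)^\top\hat v-\nabla\Phi(x)=(\hat v_x-v_x)+(\mathcal J_*+\Delta)^\top(\hat v-v)+\Delta^\top v .
$$
By Cauchy–Schwarz, (7) and Lemma 3, the first two terms have mean square at most $C(1/D_f+\eta)$. The third is bounded in (7). This proves the orthogonal case.

In the Gaussian case, condition on all batches. Then $\hat{\mathcal J}^\top\hat v$ is an average of $Q$ i.i.d. vectors with mean $(\mathcal J_*+\Delta)^\top\hat v$. Its variance adds at most
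$$
\frac1Q\,\mathbb E\Big[\|u\|^2\Big\langle\hat v,\ \mathcal J_*u+\frac{R(u)-R(0)}\mu\Big\rangle^2\Big]\le\frac{Cp}Q .
$$
Here we used (4) and the identity $\mathbb E_u[\|u\|^2\langle z,u\rangle^2]=(p+2)\|z\|^2$.

Finally, for $\epsilon\le p^{-1/2}$, take
$$
\mu=\frac\epsilon{\sqrt p},\quad \alpha=\frac1L,\quad S=\Big\lceil\frac{\sqrt p\,\ell^{3/2}}{L\epsilon^3}\Big\rceil,\quad D_f=\lceil\epsilon^{-2}\rceil,\quad Q=\lceil p\epsilon^{-2}\rceil .
$$
Condition (2) holds with $N=O(\log(e/\epsilon))$, and the error is at most $C\epsilon^2$. Decreasing $\epsilon$ by a constant factor completes the proof. ∎

*Remark.* Suppose that the paths of the orthogonal estimator use independent batches. Then (5), (6) and Lemma 3 give the first bound of (7) in the form $C(\mu^2p+\eta/\mu^2)$, and the rest of the proof is unchanged. Taking $\eta\asymp\epsilon^4/p$ yields accuracy $\epsilon$ with $\tilde O(p^2\epsilon^{-4})$ evaluations.

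### B.3 Proof of Theorem 2

Tune the estimator to have mean square error at most $\epsilon^2/4$. It suffices to reach $\mathbb E\|\nabla\Phi(\hat x)\|^2=O(\epsilon^2)$. For any step $x_{k+1}=x_k-\hat g_k/L_\Phi$, smoothness gives
$$
\Phi(x_{k+1})\le\Phi(x_k)-\frac{\|\nabla\Phi(x_k)\|^2}{2L_\Phi}+\frac{\|\hat g_k-\nabla\Phi(x_k)\|^2}{2L_\Phi}. \tag{8}
$$

**(a)** Use fresh batches at each step. Sum (8) over $K=\lceil\epsilon^{-2}\rceil$ steps, and return a uniformly random iterate among $x_0,\dots,x_{K-1}$.

**(b)** Again use fresh batches. By (8), the expected gap contracts by the factor $1-\mu_\Phi/L_\Phi$, up to an additive $\epsilon^2/(8L_\Phi)$. It is therefore $O(\epsilon^2)$ after $O(\log(e/\epsilon))$ steps. Conclude with $\|\nabla\Phi\|^2\le2L_\Phi(\Phi-\inf\Phi)$.

**(c)** Draw $m$ independent copies of all the estimator's randomness once, and use them at every step. At a fixed $x$, each copy is within $\epsilon$ of $\nabla\Phi(x)$ with probability at least $3/4$. Call $x$ *good* if more than half of the copies are. By Hoeffding's inequality, $x$ is good with probability at least $1-e^{-m/8}$.

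At each iterate, select an estimate that lies within $2\epsilon$ of more than half of the estimates, or zero if there is none. At a good point such an estimate exists, and its error is at most $3\epsilon$. Take the step and round it to the lattice $x_0+\frac{\epsilon}{L_\Phi\sqrt p}\mathbb Z^p$. From a good point, this is a step of the form (8) with error at most $4\epsilon$.

During $K=\lceil\epsilon^{-2}\rceil$ such steps, (8) keeps the gap $O(1)$. Hence the gradients and step lengths are $O(1)$, and the iterates stay in a ball of radius $O(K)$ around $x_0$. This ball contains $\exp(O(p\log(e/\epsilon)))$ lattice points. With $m=O(p\log(e/\epsilon))$, all of them are good except with probability $\epsilon^6$.

Return a uniformly random iterate, or $x_0$ if the run leaves the ball. When all lattice points in the ball are good, (8) gives the required bound. The failure event contributes $O(K^2\epsilon^6)=O(\epsilon^2)$. ∎

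## C Proofs of the Lower Bounds

All constants in this section are numerical.

### C.1 The Hard Family

Let $h=36\epsilon$. Take parameters $s\in[h,1]$, $b>0$ and $q\in(0,1]$. Put $\gamma=h^2/(b\sqrt p)$, and assume that $p\gamma\le1/2$. For $\theta\in[-\gamma,\gamma]^p$, a sample $\zeta=(a,\tau,B,\nu)$ has the following independent components:

- $a\in\{\pm1\}^p$ has probability $2^{-p}(1+\langle\theta,a\rangle)$;
- $\tau\sim\mathcal N(0,1)$;
- $B=1/q$ with probability $q$, and $B=0$ otherwise;
- $\nu$ has density $k(\nu)=\cos^2(\pi\nu/2)$ on $[-1,1]$.

Denote this law by $\mathbb P_\theta$, so that $\frac12\le d\mathbb P_\theta/d\mathbb P_0\le\frac32$. Let $\varphi(r)=\mathbb E|r+\tau|$. Its first three derivatives are bounded by $1$ in absolute value, and $\varphi''(0)=\sqrt{2/\pi}$. With $\Lambda_a(w)=\langle a,x\rangle/h+y/s$, define
$$
G(w;\zeta)=y^2+\nu y+bs\Big(B\,|\Lambda_a(w)+\tau|-\mathbb E_0\,\varphi(\Lambda_a(w))\Big),\qquad f(w)=y+\frac\Gamma2\|x\|^2 .
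$$
The last term of $G$ is a known deterministic function, and the constant $\Gamma$ is fixed below. Subgradients use $\operatorname{sign}(0)=1$. The parameter $\theta$ enters only through the law of $a$.

**The expected loss.** We have $g=y^2+\chi$, where
$$
\chi(w)=bs\,\mathbb E_0\big[\langle\theta,a\rangle\,\varphi(\Lambda_a(w))\big].
$$
Consider a derivative of $\chi$ of order $i$ in $x$ and order $j$ in $y$, with $1\le i+j\le3$. By the Hölder and Khintchine inequalities and $\|\theta\|\le h^2/b$, its operator norm is at most
$$
Cbs\|\theta\|h^{-i}s^{-j}\le Ch^{2-i}s^{1-j}.
$$
Since $h\le s\le1$, it follows that:

- $|\partial_y\chi|\le Ch^2$ and $\|\nabla_x^2\chi\|\le C$;
- $\|\nabla_x\partial_y\chi\|\le Ch$ and $|\partial_y^2\chi|\le Ch$;
- every third derivative with $j\ge1$ has norm at most $C$.

For small $h$, Assumption 1 thus holds with $\mu_g=1$, $y_0=0$ and numerical $L,\rho,D$. By (1), there is a numerical $C_0\ge1$ such that $\|\mathcal J_*\|\le C_0h$ and $\mathcal J_*$ is $C_0$-Lipschitz.

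Set $\Gamma=18C_0^2$ and $F=f$, and enlarge $L$ so that Assumption 2 holds. Then $\nabla\Phi(x)=\Gamma x+\mathcal J_*(x)^\top$. Hence $\Phi$ is $1$-strongly convex, and $\Phi(0)-\inf\Phi\le1$ for small $h$. Because $\chi(0,y)=0$ for all $y$, we have $y^*(0)=0$, and (1) gives
$$
\nabla\Phi(0)=-\frac{b}{h\sqrt{2\pi}}\,\theta . \tag{9}
$$

**The samples.** The smooth part of $G$ has second derivative in $y$ at least $2-b/s$. So $G$ is strongly convex in $y$ whenever $b\le s$. Also, $G-g$ equals $\nu y$ plus the centered absolute-value term, which gives
$$
\mathrm{Lip}(G-g)\le1+(B+1)\big(bs\sqrt p/h+b\big). \tag{10}
$$

**Lemma 4.** *If an algorithm is $\epsilon$-accurate on this family, the Fisher information of its observations satisfies $\sup_\theta\operatorname{tr}I(\theta)>p/\gamma^2$.*

*Proof.* If the algorithm returns $\hat x$, put $\hat g=-\Gamma\hat x$. Since $\Gamma\|\hat x\|\le\|\nabla\Phi(\hat x)\|+C_0h$,
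$$
\|\hat g-\nabla\Phi(0)\|\le\|\nabla\Phi(\hat x)\|+C_0\|\hat x\|\le2\|\nabla\Phi(\hat x)\|+h/18 .
$$
Either task therefore yields an estimate of $\nabla\Phi(0)$ with mean square error at most $h^2/81$.

In each model below the likelihood ratio is a positive polynomial in $\theta$, so Lemma 2 applies. If $\operatorname{tr}I\le p/\gamma^2$ throughout, Lemma 2 and (9) force a worst-case error of at least
$$
\frac{b^2}{2\pi h^2}\cdot\frac{p\gamma^2}{1+\pi^2}=\frac{h^2}{2\pi(1+\pi^2)}>\frac{h^2}{81},
$$
a contradiction. ∎

### C.2 Proof of Theorem 3

For (a)–(c), take
$$
b=s=(h/\sqrt p)^{1/2},\qquad q=1,\qquad\text{so that}\quad\gamma^2=h^3/\sqrt p .
$$
When $h\sqrt p$ is below a small constant, we have $h\le s\le1$ and $p\gamma=(h\sqrt p)^{3/2}\le1/2$. The samples are convex in $y$, and (10) gives Assumption 3(ii) with $\sigma=5$. Throughout, we condition on the algorithm's random seed, whose law does not depend on $\theta$.

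**(a)** For any $q$, a sample function is determined by $(Ba,\tau,B,\nu)$. The Fisher information of this tuple has trace
$$
q\,\mathbb E_0\frac{\|a\|^2}{1+\langle\theta,a\rangle}\le2qp.
$$
By Lemma 4, the number $n$ of samples satisfies
$$
n>\frac1{2q\gamma^2}. \tag{11}
$$
With the present parameters, this is $n>\sqrt p/(2h^3)$.

**(b)** Up to known terms, evaluating sample $j$ returns $\nu_j+b\operatorname{sign}(\Lambda_{a_j}(w)+\tau_j)$. Reveal all the $\nu_j$ for free and condition on them. The transcript $\Pi$ of $T$ evaluations is then a string of $T$ bits.

A given string determines all the queries. The event that it occurs is therefore a product of events $A_j$, one for each pair $(a_j,\tau_j)$. Hence $\mathbb P_\theta(\Pi)=\prod_j\mathbb P_\theta(A_j)$, and the score is $\sum_jU_j$, where
$$
U_j=\frac{\mathbb E_0[a\mathbf 1_{A_j}]}{\mathbb P_\theta(A_j)}=\mathbb E_\theta\Big[\frac{a_j}{1+\langle\theta,a_j\rangle}\,\Big|\,\Pi\Big].
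$$
Conditioning on successive prefixes of $\Pi$ makes each $U_j$ the endpoint of a martingale started at zero. By the product structure, only the martingale of the queried sample moves at any step. The $U_j$ are thus orthogonal, and
$$
\operatorname{tr}I(\theta)=\sum_j\mathbb E_\theta\|U_j\|^2\le4\,\mathbb E_\theta\sum_j\big\|\mathbb E_0[a\mid A_j]\big\|^2 .
$$

For an event $A$ of positive probability, let $m=\mathbb E_0[a\mid A]$. Jensen's inequality gives
$$
e^{\|m\|^2}\le\mathbb E_0[e^{\langle m,a\rangle}\mid A]\le e^{\|m\|^2/2}/\mathbb P_0(A),
$$
so $\|m\|^2\le2\log(1/\mathbb P_0(A))$. Applying the density bounds to $A$ and to its complement gives
$$
\mathbb P_\theta(A)\le\min\Big\{\tfrac32\mathbb P_0(A),\ \tfrac12\big(1+\mathbb P_0(A)\big)\Big\}\le\mathbb P_0(A)^{1/3}.
$$
For the last step, use the first entry when $\mathbb P_0(A)\le1/2$. Otherwise use the second entry and concavity of the cube root.

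Combining these bounds,
$$
\operatorname{tr}I(\theta)\le24\,\mathbb E_\theta\log\frac1{\mathbb P_\theta(\Pi)}\le24\,T\log2\le17\,T,
$$
because a $T$-bit string has entropy at most $T\log2$. Lemma 4 gives $T>p^{3/2}/(17h^3)$.

**(c)** Now keep $\nu$ hidden. Given the past, an answer on a fresh sample has, up to a known shift, the density $Pk_++(1-P)k_-$. Here $k_\pm=k(\cdot\mp b)$, $P=\mathbb P_\theta(A)$ and $A=\{\Lambda_a(w)+\tau\ge0\}$. Bessel's inequality gives
$$
\|\nabla_\theta P\|^2=\|\mathbb E_0[a\mathbf 1_A]\|^2\le\mathbb P_0(A)\,\mathbb P_0(A^c)\le4P(1-P).
$$
The density is at least $P(1-P)(k_++k_-)$. So the conditional Fisher information has trace at most
$$
4\int\frac{(k_+-k_-)^2}{k_++k_-}\le8\int\big(\sqrt{k_+}-\sqrt{k_-}\big)^2\le8(2b)^2\int\big((\sqrt k)'\big)^2=8\pi^2b^2 .
$$
By the chain rule for Fisher information, $\operatorname{tr}I\le8\pi^2b^2T$. Lemma 4 gives $T>p^2/(8\pi^2h^4)$.

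**(d)** Let $p=1$ and $s=h$.

First take $b=q=1$. Then $\gamma=h^2$, and (10) gives Assumption 3(ii) with $\sigma=5$. Only the convexity of the samples is lost.

Next take $b=h$ and $q=h^2$. Then $\gamma=h$ and the samples are convex in $y$. By (10), $\|\mathrm{Lip}(G-g)\|_2\le1+2h(1/h+1)\le5$.

In both cases $q\gamma^2=h^4$, so (11) gives $n>1/(2h^4)$. ∎
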